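\documentclass[twoside,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\Qb}{\overline Q}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\dimH}{\dim_{\mathcal H}}
\newcommand{\step}[1]{\par\noindent{\bf #1:}\ }

\begin{document}

\title{Loss of separation in a nonconserved phase field model
of Caginalp type with thermal memory and logarithmic potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
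\maketitle

\begin{abstract}
\noindent
Colli, Gilardi, Signori, and Sprekels treated the optimal control of a double obstacle
Caginalp system with thermal memory by means of logarithmic approximations. These stay
away from the pure phases if the data are regular and bounded. We determine what is left
of this separation property when the initial thermal displacement $w_0$ merely has finite
energy, while the heat source is bounded and the initial phase is regular and separated.
In two dimensions the property persists. In three dimensions it fails, and we characterize
by a capacity integral the compact sets on which a pure phase can be attained. If the
latent heat does not vanish on the relevant range of phases, then each of these sets is
produced by an arbitrarily small $w_0$ and a constant initial temperature of large
modulus, for all controls in a given bounded set at once. We also bound the Hausdorff
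dimension of the pure phase at each time in terms of the exponential integrability of
$w_0$. Under the same condition on the latent heat, a single set of initial data attains
this bound from any prescribed positive time on, which gives the exact maximal lifetime
of the pure phase. Finally, wherever the double obstacle constraint is strictly active,
a perturbation of $w_0$ of size $e^{-c/\gamma}$ in $H^1$ makes the deep quench
approximation with small parameter $\gamma$ touch the obstacle.

\vskip3mm
\noindent{\bf Keywords:} phase field model, thermal memory, logarithmic potential,
separation property, deep quench approximation, capacity, Hausdorff dimension

\vskip3mm
\noindent{\bf AMS (MOS) Subject Classification:} 35K55, 35K67, 35B65, 31B15, 80A22
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded domain with smooth boundary $\Gamma$
and outer unit normal $\mathbf n$. Fix $T>0$, and put $Q:=\Omega\times(0,T)$ and
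$\Sigma:=\Gamma\times(0,T)$. We are concerned with the state system
\begin{alignat}{2}
\label{ss1}
&\dt\ph-\Delta\ph+\xi=\theta_c^{-2}(\dt w-2\theta_c)F_2'(\ph),
 \quad \xi\in\partial F_{1,\gamma}(\ph)\qquad&&\text{in }Q,\\
\label{ss2}
&\partial_{tt}w-\Delta(\alpha\dt w+\beta w)+F_2'(\ph)\dt\ph=u&&\text{in }Q,\\
\label{ss3}
&\dn\ph=\dn(\alpha\dt w+\beta w)=0&&\text{on }\Sigma,\\
\label{ss4}
&\ph(0)=\ph_0,\quad w(0)=w_0,\quad \dt w(0)=v_0&&\text{in }\Omega.
\end{alignat}
This is a version of Caginalp's model \cite{Cag} in which heat is conducted according to
the type~III law of Green and Naghdi \cite{GN}. The unknowns are the order parameter $\ph$
and the thermal displacement $w$, whose derivative $\theta:=\dt w$ is the temperature. The
heat source $u$ serves as a control, $F_2'$ plays the role of a latent heat, and $w_0$
records the previous thermal history. For $\gamma\in(0,1]$, the convex part of the
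potential is
\[
F_{1,\gamma}(r):=\gamma\bigl((1+r)\ln(1+r)+(1-r)\ln(1-r)\bigr),\quad r\in[-1,1],
\]
extended by $+\infty$, while $F_{1,0}$ is the indicator function of $[-1,1]$. The
classical choice for the smooth part is $F_2(r)=k(1-r^2)$ with $k>0$.

Colli, Signori, and Sprekels \cite{CSS} showed that \eqref{ss1}--\eqref{ss4} is well posed
for data of finite energy, in particular for $w_0\in H^1(\Omega)$ and $v_0\in L^2(\Omega)$.
Colli, Gilardi, Signori, and Sprekels \cite{CGSS} then obtained optimality conditions for
the double obstacle case $\gamma=0$ through the \emph{deep quench} limit $\gamma\searrow0$.
Their approach relies on the \emph{separation property}
\begin{equation}\label{sep}
\max_{\Qb}|\ph|<1
\end{equation}
for $\gamma>0$, which makes the coefficient $F_{1,\gamma}''(\ph)$ of the adjoint system
bounded. In \cite[Thm.~2.3]{CSS} and \cite[Thm.~2.4]{CGSS}, \eqref{sep} is established for
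bounded $u$ and a regular, separated $\ph_0$, provided that
\begin{equation}\label{bdd}
v_0,\,w_0\in H^1(\Omega)\cap L^\infty(\Omega).
\end{equation}

We ask how far \eqref{bdd} can be relaxed, and what happens beyond that point. We keep the
assumptions on $u$ and $\ph_0$. Then $\ph$ is continuous, and for $\gamma>0$ we study the
compact sets
\[
P_\pm(t):=\{x\in\Ob:\ \ph(x,t)=\pm1\},\qquad P(t):=P_+(t)\cup P_-(t).
\]
These sets can be nonempty because of the memory. With $\kappa:=\beta/\alpha$, the
temperature at a positive time equals $-\kappa e^{-\kappa t}w_0$ up to a bounded function.
The singularities of $w_0$ are therefore damped, but never smoothed.

Our first result identifies the possible pure phases for $d=3$. For an open set
$A\subset\R^3$ and a compact set $K\subset\R^3$, let
\[
\capa(A):=\inf\bigl\{\|v\|_{H^1(\R^3)}^2:\ v\ge1\text{ a.e. in }A\bigr\},\qquad
K_r:=\{x\in\R^3:\ \dist(x,K)<r\}.
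\]
We call $K$ \emph{log-thin} if
\begin{equation}\label{thin}
\int_0^1\capa(K_r)\,\ln\frac1r\ \frac{dr}r<\infty .
\end{equation}
We prove that $P(t)$ is always log-thin (Theorem~\ref{THM:UP}). Conversely, suppose that
$F_2'$ has no zero in $[\min\ph_0,1]$; for the classical $F_2$ this just means that
$\ph_0>0$. Then, given $\tau\in(0,T)$, every log-thin set $K\subset\Ob$ equals $P(t)$
throughout $[\tau,T]$ for a suitable constant $v_0$ and some $w_0$ of arbitrarily small
$H^1$ norm (Theorem~\ref{THM:SET}). The same initial data work for all $\gamma\in(0,1]$
and all controls in a given bounded subset of $L^\infty(Q)$.

The second result concerns the evolution of the pure phases. Put
\begin{equation}\label{defm}
\lambda(w_0):=\sup\Bigl\{\lambda\ge0:\ \int_\Omega e^{\lambda|w_0|}<\infty\Bigr\},\qquad
m_\pm(t):=\frac{\kappa\,|F_2'(\pm1)|}{\theta_c^2}\,e^{-\kappa t},
\end{equation}
and, if $F_2'(\pm1)\neq0$,
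\begin{equation}\label{defd}
d_\pm(t):=d-\frac{2\gamma\,\lambda(w_0)}{m_\pm(t)}\,.
\end{equation}
Then $P_\pm(t)$ is empty if $d_\pm(t)<0$, and otherwise its Hausdorff dimension is at most
$\min\{1,d_\pm(t)\}$. Moreover, \eqref{sep} holds with \eqref{bdd} replaced by
$\lambda(w_0)=\infty$, which is automatic for $d=2$. For $d=3$, under the above condition
on $F_2'$, we construct initial data with any prescribed $\lambda(w_0)\in(0,\infty)$ for
which the bound on $P_+(t)$ is attained for all $t\in[\tau,T]$ and all $\gamma\in(0,1]$
(Theorem~\ref{THM:DIM}).

These two constructions use a large $|v_0|$. The third result (Theorem~\ref{THM:DQ}) shows
that this is unnecessary for small $\gamma$. If $d=3$ and the double obstacle constraint
is strictly active in some open set, then an arbitrarily small change of $w_0$ in
$H^1(\Omega)$ destroys \eqref{sep} for all sufficiently deep quenches.

Let us comment on earlier work. Separation for the Caginalp system with Fourier's law was
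studied in \cite{GPS}, a type~III system with logarithmic potential in \cite{MQ}, and
separated solutions for the Maxwell--Cattaneo law in one and two dimensions in \cite{Mir}.
For \eqref{ss1}--\eqref{ss4}, the theorems of \cite{CSS,CGSS} quoted above are the best we
know of, and we have found no counterexample or description of the pure phases in the
literature. Several of our tools are borrowed. The use of Trudinger's inequality for
separation in the plane goes back to \cite{MZ}, and zero sets of functions with integrable
negative powers were estimated in \cite{JL,DP}. Lemma~\ref{LEM:CAP} is an instance of
Maz'ya's capacitary truncation method \cite{Maz}, and the Sobolev regularity of maximal
functions is due to Kinnunen \cite{Kin}. A waiting time governed by exponential
integrability is also known for the K\"ahler--Ricci flow \cite{DL}. What links these tools
to the pure phases is a pointwise necessary condition (Lemma~\ref{LEM:NEC}) and a barrier
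(Lemma~\ref{LEM:BAR}) whose leading constants agree.

In Section~2 we collect estimates for the state system and isolate the singular part of
the temperature. Section~3 contains the necessary conditions, Section~4 the examples that
match them, and Section~5 the application to the deep quench approximation.

As to notation, $\|\cdot\|_q$ is the norm of $L^q(\Omega)$, $\|\cdot\|:=\|\cdot\|_2$, and
\[
H:=L^2(\Omega),\qquad V:=H^1(\Omega),\qquad
W:=\{v\in H^2(\Omega):\ \dn v=0\text{ on }\Gamma\}.
\]
We write $\dimH$ for the Hausdorff dimension, $B_r(y)$ for open balls, and
\[
b:=\theta_c^{-2}(\theta-2\theta_c),\qquad f:=b\,F_2'(\ph),
\]
so that $f$ is the right-hand side of \eqref{ss1}. Finally, $E(t)$ is the Neumann heat
semigroup. Its kernel $p_t$ is continuous on $\Ob\times\Ob$, and for $t$ in a bounded
subset of $(0,\infty)$ it satisfies (see \cite[Thm.~3.2.9]{Dav})
\begin{equation}\label{gauss}
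0\le p_t(y,x)\le C\,t^{-d/2}e^{-c|x-y|^2/t},\qquad \int_\Omega p_t(y,x)\,dx=1 .
\end{equation}
For such $t$, the operator $E(t)$ thus maps $L^q(\Omega)$ into $C^0(\Ob)$, and, as $d\le3$,
\begin{equation}\label{smooth}
\|E(t)v\|_\infty\le C\,t^{-3/(2q)}\|v\|_q,\qquad 1\le q\le\infty .
\end{equation}

\section{Properties of the state system}

Our standing assumptions are the following.
\begin{enumerate}[label={\bf(A\arabic*)},ref={\bf(A\arabic*)}]
\item\label{A1} $\alpha,\beta,\theta_c>0$.
\item\label{A2} $F_2\in C^1(\R)$, and $F_2'$ is Lipschitz continuous.
\item\label{A3} $\ph_0\in W$, \ $\max_{\Ob}|\ph_0|<1$, \ $w_0\in V$, \ $v_0\in H$.
\item\label{A4} $u\in L^\infty(Q)$.
\end{enumerate}
We take well-posedness from \cite[Thms.~2.1 and 2.2]{CSS}.

\begin{theorem}\label{THM:WP}
Assume \ref{A1}--\ref{A4} and $\gamma\in[0,1]$. There is exactly one triple
\begin{gather*}
\ph\in H^1(0,T;H)\cap L^\infty(0,T;V)\cap L^2(0,T;W),\qquad \xi\in L^2(Q),\\
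w\in\mathcal W:=H^2(0,T;V^*)\cap W^{1,\infty}(0,T;H)\cap H^1(0,T;V),
\end{gather*}
that satisfies \eqref{ss1} a.e.\ in $Q$, the conditions \eqref{ss4}, and, with
$G=F_2(\ph)$,
\begin{equation}\label{weak}
\langle\partial_{tt}w,v\rangle+\int_\Omega\nabla(\alpha\dt w+\beta w)\cdot\nabla v
=\int_\Omega(u-\dt G)\,v\quad\text{for all }v\in V,\text{ a.e.\ in }(0,T).
\end{equation}
\end{theorem}

In this section, $C$ depends only on $\Omega,T,\alpha,\beta,\theta_c,F_2$, and $\ph_0$.
Since $3>(d+2)/2$, the space
$\mathcal X:=W^{1,3}(0,T;L^3(\Omega))\cap L^3(0,T;W^{2,3}(\Omega))$ embeds into a H\"older
space, and hence compactly into $C^0(\Qb)$ (see \cite[Ch.~II, Lem.~3.3]{LSU}). It will
matter that the next estimate is linear in the data.

\begin{lemma}\label{LEM:EST}
Assume \ref{A1}--\ref{A4} and $\gamma\in[0,1]$. Then
\begin{equation}\label{est}
\|w\|_{\mathcal W}+\|\xi\|_{L^3(Q)}+\|f\|_{L^3(Q)}+\|\ph\|_{\mathcal X}\le C D,
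\end{equation}
where $D:=1+\|v_0\|+\|w_0\|_V+\|u\|_{L^\infty(Q)}$. In particular, $\ph\in C^0(\Qb)$.
\end{lemma}

\begin{proof}
{\bf First estimate:} Testing \eqref{ss1} by $\theta_c^2\dt\ph$ and \eqref{weak} by
$\theta$, we find that
\begin{multline*}
\frac d{dt}\int_\Omega\Bigl(\frac{\theta_c^2}2|\nabla\ph|^2+\theta_c^2F_{1,\gamma}(\ph)
+2\theta_cF_2(\ph)+\frac12\theta^2+\frac\beta2|\nabla w|^2\Bigr)\\
+\theta_c^2\|\dt\ph\|^2+\alpha\|\nabla\theta\|^2=\int_\Omega u\theta .
\end{multline*}
Since $|\ph|\le1$, Gronwall's lemma and a comparison in \eqref{weak} give
$\|w\|_{\mathcal W}\le CD$. The embedding $L^\infty(0,T;H)\cap L^2(0,T;V)\subset L^3(Q)$
then yields the bound for $f$.

\step{Second estimate} If $\gamma=0$, then $\xi=f$ a.e.\ in $\{|\ph|=1\}$, and $\xi=0$
elsewhere. If $\gamma>0$, let $\xi_n$ be the truncation of $\xi$ at the levels $\pm n$.
Then $|\xi_n|\xi_n=\chi_n(\ph)$ for a nondecreasing Lipschitz function $\chi_n$ with
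$\chi_n(0)=0$ and $|\chi_n|\le|F_{1,1}'|^2$. Testing \eqref{ss1} by $\chi_n(\ph)$ and using
\ref{A3}, we obtain
\[
\|\xi_n\|_{L^3(Q)}^3\le C+\|f\|_{L^3(Q)}\|\xi_n\|_{L^3(Q)}^2 .
\]
In both cases, $\|\xi\|_{L^3(Q)}\le CD$.

\step{Third estimate} The function $\ph-E(\cdot)\ph_0$ solves the Neumann heat equation
with zero initial datum and source $f-\xi$. By maximal $L^3$ regularity \cite{Lam} and
elliptic regularity, its norm in $\mathcal X$ is at most $C\|f-\xi\|_{L^3(Q)}$. Also
$E(\cdot)\ph_0\in\mathcal X$, since its time derivative and its Laplacian both equal
$E(\cdot)\Delta\ph_0\in L^\infty(0,T;H)\cap L^2(0,T;V)$.
\end{proof}

We turn to the linear equation \eqref{weak}, now with a general function $G$.

\begin{lemma}\label{LEM:DEC}
Assume \ref{A1} and \ref{A4}, and let $G\in C^0(\Qb)$ with $\dt G\in L^3(Q)$. If
$w\in\mathcal W$ solves \eqref{weak} with $w(0)=w_0$ and $\dt w(0)=v_0$, then
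\begin{equation}\label{dec}
\dt w(t)=-\kappa e^{-\kappa t}w_0+E(\alpha t)(v_0+\kappa w_0)+R(t),
\end{equation}
where, for every $\delta\in(0,1)$,
\begin{equation}\label{rem}
\|R\|_{L^\infty(Q)}\le C\bigl(\|v_0\|+\|w_0\|+\|u\|_{L^\infty(Q)}\bigr)
+C\delta^{1/6}\|\dt G\|_{L^3(Q)}+C_\delta\|G\|_{L^\infty(Q)} .
\end{equation}
\end{lemma}

\begin{proof}
Consider first $Z(t):=\int_0^tE(\alpha(t-s))\dt G(s)\,ds$. By \eqref{smooth} with $q=3$ and
H\"older's inequality, the part of the integral where $t-s<\delta$ is uniformly bounded by
$C\delta^{1/6}\|\dt G\|_{L^3(Q)}$. If $t>\delta$, the remaining part equals
\[
E(\alpha\delta)G(t-\delta)-E(\alpha t)G(0)
+\alpha\int_0^{t-\delta}\Delta E(\alpha(t-s))G(s)\,ds .
\]
As $\|\Delta E(s)v\|_\infty\le Cs^{-7/4}\|v\|$, this is bounded by
$C_\delta\|G\|_{L^\infty(Q)}$. It thus suffices to show that $\|R\|_{L^\infty(Q)}\le CB$,
where $B:=\|v_0\|+\|w_0\|+\|u\|_{L^\infty(Q)}+\|Z\|_{L^\infty(Q)}$.

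As is customary for strongly damped wave equations, put $z:=\theta+\kappa w$, where
$\theta=\dt w$. Then $z$ is the variational solution to the Neumann problem for
$\dt z-\alpha\Delta z=\kappa\theta+u-\dt G$ with $z(0)=z_0:=v_0+\kappa w_0$. Solving this
equation for $z$, and $\dt w+\kappa w=z$ for $w$, we get
\begin{align}
\label{z1}
z(t)&=E(\alpha t)z_0+\int_0^tE(\alpha(t-s))(\kappa\theta+u)(s)\,ds-Z(t),\\
\label{z2}
\theta(t)&=z(t)-\kappa e^{-\kappa t}w_0-\kappa\int_0^te^{-\kappa(t-s)}z(s)\,ds .
\end{align}
Hence $\|\theta(t)\|\le CB+C\int_0^t\|\theta(s)\|\,ds$, so that $\|\theta(t)\|\le CB$. Now
\eqref{z1} and \eqref{smooth} with $q=2$ give $\|z(t)-E(\alpha t)z_0\|_\infty\le CB$ and
$\|z(t)\|_\infty\le CB\,t^{-3/4}$. Inserting these bounds into \eqref{z2} completes the
proof.
\end{proof}

\section{Necessary conditions for pure phases}

We begin with the meaning of \eqref{thin}. By a \emph{majorant} of a nonempty compact set
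$K\subset\R^3$ we mean a function $g\in H^1(\R^3)$ such that
\[
g(x)\ge\ln^+\frac1{\dist(x,K)}\quad\text{for a.e. }x\in\R^3,
\]
where the right-hand side is $+\infty$ on $K$. It is enough to find a nonnegative
$g\in H^1(\R^3)$ that has this property near $K$, since one may then add a large multiple
of a cutoff function.

\begin{lemma}\label{LEM:CAP}
A nonempty compact set $K\subset\R^3$ is log-thin if and only if it has a majorant. In this
case, it has a majorant that is locally bounded in $\R^3\setminus K$.
\end{lemma}

\begin{proof}
For $j\ge0$, put $r_j:=\exp(-2^j)$ and $c_j:=\capa(K_{r_j})$. By the substitution
$r=e^{-s}$ and monotonicity, \eqref{thin} is equivalent to $\sum_j4^jc_j<\infty$.

Let $g$ be a majorant, and set $g_j:=\min\{(g-2^{j-1})^+,2^{j-1}\}$. Then $g_j=2^{j-1}$
a.e.\ in $K_{r_j}$. Moreover, $\sum_jg_j\le g$, and the gradients $\nabla g_j$ are
restrictions of $\nabla g$ to disjoint sets. Therefore,
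\[
\sum_j4^{j-1}c_j\le\sum_j\|g_j\|_{H^1(\R^3)}^2\le\|g\|_{H^1(\R^3)}^2 .
\]

Conversely, let the series converge. Then $|K|\le c_j\to0$. Let $v_j$ be the minimizer in
the definition of $c_j$. It satisfies $0\le v_j\le1$, and $\Delta v_j=v_j\ge0$ outside the
closure of $K_{r_j}$. The squared $H^1$ norm of a maximum is at most the sum of the squared
norms, so $g:=\sup_j2^{j+1}v_j$ belongs to $H^1(\R^3)$. Almost everywhere in
$K_{r_j}\setminus K_{r_{j+1}}$ we have $g\ge2^{j+1}\ge\ln(1/\dist(\cdot,K))$, as required.
Finally, if $\dist(x,K)>2\delta$ and $r_j<\delta$, then the mean value inequality yields
$2^jv_j(x)\le C_\delta(4^jc_j)^{1/2}$, which is bounded in $j$. Only finitely many indices
satisfy $r_j\ge\delta$, and so $g$ is locally bounded outside $K$.
\end{proof}

\begin{remark}\label{REM:THIN}
(i) The capacity is subadditive, and $\capa(B_r(y))\le Cr$ for $r\le2$. Hence finite unions
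of log-thin sets are log-thin, and so is every compact set of upper box dimension less than
one.

(ii) A log-thin set has capacity zero. Its Hausdorff dimension is therefore at most one
(see \cite[Sect.~4.7.2]{EG}).

(iii) A log-thin set $K$ is totally disconnected. Otherwise, after a rotation, its
projection onto the first axis contains an interval. For almost every $x_1$ in this
interval, a majorant satisfies $g(x_1,\cdot)\in H^1(\R^2)$ and
$e^{2g(x_1,x')}\ge|x'-y'|^{-2}$ a.e., where $(x_1,y')\in K$. This contradicts Trudinger's
theorem \cite{Tru}, by which $e^{\lambda|v|}$ is locally integrable for all
$v\in H^1(\R^2)$ and $\lambda>0$. In particular, a segment is not log-thin, although its
capacity is zero.
\end{remark}

For the rest of this section, constants may depend on the solution and on the time under
consideration. For $y\in\Ob$ and $h>0$, define the averages
\[
A_h(y):=\frac1h\int_0^h\bigl(E(s)|w_0|\bigr)(y)\,ds .
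\]

\begin{lemma}\label{LEM:NEC}
Assume \ref{A1}--\ref{A4}, and let $\gamma\in(0,1]$, $t\in(0,T]$, and $\mu>m_+(t)$. There
are $h_0\in(0,1)$ and $C>0$ such that
\begin{equation}\label{nec}
\mu A_h(y)\ge\gamma\ln\frac1h-C\quad\text{for all }y\in P_+(t)\text{ and }h\in(0,h_0].
\end{equation}
\end{lemma}

\begin{proof}
Fix $\mu'\in(m_+(t),\mu)$. Lemmas~\ref{LEM:EST} and~\ref{LEM:DEC} show that
$|\theta(x,t')|\le\kappa e^{-\kappa t'}|w_0(x)|+C$ a.e.\ for $t'\ge t/2$. Since $\ph$ is
uniformly continuous, there is a positive $h_0<\min\{1,t/2\}$ such that, for every
$y\in P_+(t)$,
\begin{equation}\label{loc}
\ph\ge0\quad\text{and}\quad|f|\le\mu'|w_0|+C\quad
\text{a.e. in }(\Omega\cap B_{h_0}(y))\times(t-h_0,t).
\end{equation}
In $\xi=\gamma\ln(1+\ph)-\gamma\ln(1-\ph)$, the two logarithms have opposite signs. Thus
$\gamma|\ln(1\pm\ph)|\le|\xi|$, and
\begin{equation}\label{ftilde}
f-\xi\le\widetilde f+\gamma\ln(1-\ph),\qquad\text{where }
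\widetilde f:=|f|+|\xi|\,\mathbf 1_{\{\ph<0\}} .
\end{equation}

Fix $y\in P_+(t)$, and put, for $h\in(0,h_0]$,
\[
Y(h):=\bigl(E(h)(1-\ph(t-h))\bigr)(y)\in[0,2],\qquad
I(h):=\int_0^h\bigl(E(s)\widetilde f(t-s)\bigr)(y)\,ds .
\]
We apply Duhamel's formula on $(t-h,t)$ to the equation $(\dt-\Delta)(1-\ph)=\xi-f$. By
\eqref{est} and \eqref{smooth} with $q=3$, this is an identity in $C^0(\Ob)$. Evaluating it
at $y$, where $1-\ph(y,t)=0$, and using \eqref{ftilde} and Jensen's inequality for the
probability measure $p_s(y,x)\,dx$, we obtain
\begin{equation}\label{Yineq}
Y(h)=\int_0^h\bigl(E(s)(f-\xi)(t-s)\bigr)(y)\,ds\le I(h)+\gamma\int_0^h\ln Y(s)\,ds .
\end{equation}
By \eqref{gauss}, $p_s(y,x)\le Cs$ for $|x-y|\ge h_0$. Together with \eqref{loc} and
$\widetilde f\in L^1(Q)$, this gives
\[
I(h)\le hB,\qquad B:=\mu'A_h(y)+C,
\]
with $C$ independent of $y$ and $h$. Since $I$ is nondecreasing and $\ln Y\le1$,
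\eqref{Yineq} implies that $Y(s)\le h(B+1)$ for all $s\le h$. We insert this into
\eqref{Yineq} and arrive at
\[
0\le Y(h)\le hB+\gamma h\ln\bigl(h(B+1)\bigr).
\]
Hence $\gamma\ln(1/h)\le B+\ln(B+1)\le(\mu/\mu')B+C$, which is \eqref{nec}.
\end{proof}

\begin{theorem}\label{THM:UP}
Assume \ref{A1}--\ref{A4}, and let $\gamma\in(0,1]$ and $t\in(0,T]$.
\begin{enumerate}[label={\rm(\roman*)}]
\item The datum $w_0$ is essentially unbounded near every point of $P(t)$.
\item If $d=3$, then $P(t)$ is log-thin. In particular, it is totally disconnected, and
$\dimH P(t)\le1$.
\item Let $F_2'(\pm1)\ne0$. Then $P_\pm(t)=\emptyset$ if $d_\pm(t)<0$, and
$\dimH P_\pm(t)\le d_\pm(t)$ otherwise.
\item If $\lambda(w_0)=\infty$, and in particular if $d=2$, then the separation property
\eqref{sep} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $\ph$ by $-\ph$ and $F_2(r)$ by $F_2(-r)$ interchanges $P_+$ and $P_-$, so it
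suffices to consider $P_+(t)$. Fix $\mu>m_+(t)$.

(i) If $w_0$ is bounded near $y$, then $A_h(y)$ stays bounded as $h\searrow0$ by
\eqref{gauss}. This is incompatible with \eqref{nec}.

(ii) We may assume that $P_+(t)\ne\emptyset$. Let $v\in H^1(\R^3)$ be an extension of
$w_0$, let $q:=7/4$, and put
\[
\mathcal Mv(x):=\sup_{r>0}\Bigl(r^{-3}\int_{B_r(x)}|v|^q\Bigr)^{1/q}.
\]
The operator $\mathcal M$ is sublinear and commutes with translations. Since $q<2$, it is
bounded on $L^2(\R^3)$ by the Hardy--Littlewood theorem. Thus, for $e\in\R^3$,
\[
\|\mathcal Mv(\cdot+e)-\mathcal Mv\|_{L^2(\R^3)}
\le C\|v(\cdot+e)-v\|_{L^2(\R^3)}\le C|e|,
\]
whence $\mathcal Mv\in H^1(\R^3)$. Now let $y\in\Ob$, $|x-y|\le\sqrt h$, and
$0<s\le h\le1$. Using Jensen's inequality and \eqref{gauss}, and splitting $\R^3$ into
shells of width $\sqrt h$ around $y$, we find that
\[
\bigl(E(s)|w_0|\bigr)(y)^q\le Cs^{-3/2}\sum_{n\ge0}e^{-cn^2}
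\int_{B_{(n+2)\sqrt h}(x)}|v|^q\le C\,(h/s)^{3/2}\,\mathcal Mv(x)^q .
\]
Since $3/(2q)<1$, it follows that $A_h(y)\le C\mathcal Mv(x)$. For $x$ near $P_+(t)$, we
take a nearest point $y\in P_+(t)$ and $h=|x-y|^2$; if $x=y$, we let $h\searrow0$. Then
\eqref{nec} gives
\[
\ln\frac1{\dist(x,P_+(t))}\le C\mathcal Mv(x)+C .
\]
Hence $P_+(t)$ has a majorant, and Lemma~\ref{LEM:CAP} and Remark~\ref{REM:THIN} apply.

(iii) and (iv) There is nothing to prove in (iii) if $\lambda(w_0)=0$. Let
$0<\lambda<\lambda(w_0)$ and $\nu\in[0,d)$, and suppose that a point $y\in P_+(t)$
satisfies
\begin{equation}\label{dens}
\sup_{r>0}\ r^{-\nu}\int_{\Omega\cap B_r(y)}e^{\lambda|w_0|}<\infty .
\end{equation}
Jensen's inequality, \eqref{gauss}, and a splitting into shells of width $\sqrt s$ give
\[
\lambda\bigl(E(s)|w_0|\bigr)(y)\le\ln\bigl(E(s)e^{\lambda|w_0|}\bigr)(y)
\le\frac{d-\nu}2\ln\frac1s+C_y .
\]
Averaging over $s\in(0,h)$ and letting $h\searrow0$ in \eqref{nec}, we infer that
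\begin{equation}\label{nubound}
\nu\le d-2\gamma\lambda/\mu .
\end{equation}
For $\nu=0$, condition \eqref{dens} holds at every point. Hence $P_+(t)$ is empty if the
right-hand side of \eqref{nubound} is negative. For $\nu\in(0,d)$, condition \eqref{dens}
holds outside a set of $\nu$-dimensional Hausdorff measure zero, since the integrand
belongs to $L^1(\Omega)$ (see \cite[Sect.~2.4.3]{EG}). Hence
$\dimH P_+(t)\le d-2\gamma\lambda/\mu$ if $P_+(t)$ is nonempty. Letting
$\lambda\nearrow\lambda(w_0)$ and $\mu\searrow m_+(t)$ proves (iii).

If $\lambda(w_0)=\infty$, the argument shows that $P(t)=\emptyset$ for all $t\in(0,T]$,
whatever the values $F_2'(\pm1)$ are. Also $P(0)=\emptyset$ by \ref{A3}, and \eqref{sep}
follows by continuity. For $d=2$, we have $\lambda(w_0)=\infty$ by Trudinger's theorem.
\end{proof}

\section{Existence of states with prescribed pure phases}

We now show that Theorem~\ref{THM:UP} is optimal. In the next two lemmas, $(\ph,w,\xi)$
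is a solution under \ref{A1}--\ref{A4} with $\gamma\in(0,1]$. The coupled system need not
preserve order, but we can compare in \eqref{ss1} by regarding $b\in L^\infty(0,T;H)$ as a
given coefficient.

\begin{lemma}\label{LEM:COMP}
Let $0\le t_0<t_1\le T$ and
$\mathcal C:=(\Ob\cap\overline{B_r(y)})\times[t_0,t_1]$, where $\Ob\subset B_r(y)$ is
allowed. Let $\psi\in H^1(t_0,t_1;C^2(\Ob))$ satisfy
\[
|\psi|<1\quad\text{and}\quad
\dt\psi-\Delta\psi+F_{1,\gamma}'(\psi)\le bF_2'(\psi)\quad\text{a.e. in }\mathcal C .
\]
Assume that, within $\mathcal C$, we have $\psi\le\ph$ for $t=t_0$, $\psi<\ph$ for
$|x-y|=r$, and $\dn\psi\le0$ for $x\in\Gamma$. Then $\psi\le\ph$ in $\mathcal C$.
\end{lemma}

\begin{proof}
The function $v:=(\psi-\ph)^+$ vanishes near $\partial B_r(y)$, and we extend it by zero
outside this ball. Subtract \eqref{ss1} from the inequality for $\psi$, and test by $v$.
The monotonicity of $F_{1,\gamma}'$, \ref{A2}, and the compact embedding
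$V\subset L^4(\Omega)$ yield
\[
\frac12\frac d{dt}\|v\|^2+\|\nabla v\|^2\le C\|b\|\,\|v\|_4^2\le\|\nabla v\|^2+C\|v\|^2 .
\]
Since $v(t_0)=0$, Gronwall's lemma shows that $v=0$.
\end{proof}

\begin{lemma}\label{LEM:BAR}
Let $F_2'(1)\neq0$, $r\in(0,1]$, and $\tau,\delta>0$. There is some $a\in(0,1/3)$,
depending only on $r,\tau,\delta,\Omega$, and $F_2$, with the following property. If
$y\in\Ob$, $t_1\in[\tau,T]$, and if in
$\mathcal C:=(\Ob\cap\overline{B_r(y)})\times[t_1-\tau,t_1]$ we have
\begin{equation}\label{suff}
\ph>1-a\ \text{ everywhere},\qquad
F_2'(1)\,b(x,t)\ge\delta+\gamma\ln\frac2{a|x-y|^2}\ \text{ a.e.},
\end{equation}
then $\ph(y,t_1)=1$.
\end{lemma}

\begin{proof}
By the uniform exterior ball condition, there is some $c_\Omega>0$ such that
$(x-y)\cdot\mathbf n(x)\ge-c_\Omega|x-y|^2$ for $x\in\Gamma$ and $y\in\Ob$. For a large
$n$, the function $\eta:=1+\bigl((1-n\dist(\cdot,\Gamma))^+\bigr)^3$ belongs to $C^2(\Ob)$
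and satisfies $1\le\eta\le2$ and $\dn\eta\ge4c_\Omega$. Consequently,
$\dn(\eta\,|x-y|^2)\ge0$ on $\Gamma$. Put
\[
S(x,t):=a\Bigl(\eta(x)\frac{|x-y|^2}{r^2}+\frac{t_1-t}\tau\Bigr),\qquad\psi:=1-S .
\]
In $\mathcal C$ we have $a|x-y|^2\le S\le3a$. Moreover, $\dn\psi\le0$ on $\Gamma$, and
$\psi\le1-a<\ph$ if $t=t_1-\tau$ or $|x-y|=r$.

Let $C$ denote constants that depend only on $r,\tau,\Omega$, and $F_2$. On the one hand,
\[
\dt\psi-\Delta\psi+F_{1,\gamma}'(\psi)\le Ca+\gamma\ln\frac2S .
\]
On the other hand, $F_2'(\psi)/F_2'(1)\ge1-CS\ge1/2$ for small $a$, so that \eqref{suff}
implies
\[
bF_2'(\psi)\ge\Bigl(\delta+\gamma\ln\frac2S\Bigr)(1-CS)
\ge\frac\delta2+\gamma\ln\frac2S-CS\ln\frac2S .
\]
We choose $a$ so small that, in addition, $Ca+Cs\ln(2/s)\le\delta/2$ for all
$s\in(0,3a]$. Then Lemma~\ref{LEM:COMP} gives $\ph(y,t_1)\ge\psi(y,t_1)=1$.
\end{proof}

For the rest of this section, $w_0$ and $v_0$ are to be constructed, and we assume:
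\begin{enumerate}[label={\bf(A\arabic*)},ref={\bf(A\arabic*)},start=5]
\item\label{A5} $d=3$, the datum $\ph_0$ is as in \ref{A3}, and $F_2'$ has no zero in
$[\min_{\Ob}\ph_0,1]$.
\end{enumerate}
We denote by $\sigma\in\{-1,1\}$ the sign of $F_2'(1)$. We also fix $\tau\in(0,T)$,
$\eps>0$, and a bounded set $\mathcal U_{\rm ad}\subset L^\infty(Q)$ of admissible
controls, all of them arbitrary.

\begin{proposition}\label{PROP}
Assume \ref{A1}, \ref{A2}, and \ref{A5}, and let $g\in V$ be nonnegative. There are
$N,M>0$ such that the data
\[
w_0:=-\sigma(g-N)^+,\qquad v_0:=\sigma M
\]
satisfy $\|w_0\|_V\le\eps$ and have the following property. For all $\gamma\in(0,1]$,
$u\in\mathcal U_{\rm ad}$, and $t_1\in[\tau,T]$, the set $P_-(t_1)$ is empty, and
$P_+(t_1)$ contains every $y\in\Ob$ such that
\begin{equation}\label{crit}
m_+(t_1)\,g(x)\ge2\gamma\ln\frac1{|x-y|}\quad\text{for a.e. }x\in\Omega .
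\end{equation}
\end{proposition}

\begin{proof}
In this proof, constants are independent of $M,\gamma,u,y$, and $t_1$.

\step{First step} We choose $N$. Let $a$ be given by Lemma~\ref{LEM:BAR} for $r=\delta=1$
and $\tau/2$ in place of $\tau$. Put $r_*:=\min\ph_0$ and $L:=\max_{[-1,1]}|F_2'|$. By
\ref{A5}, there are $a'\in(0,a/2)$ and $c_0>0$ such that $|r_*|<1-a'$ and
$\sigma F_2'\ge c_0$ on $[r_*-a',1]$. The functions $g^N:=(g-N)^+$ tend to zero in
$V\subset L^6(\Omega)$ as $N\to\infty$. Hence, by \eqref{smooth},
\[
\kappa\theta_c^{-2}\|E(\alpha t)g^N\|_\infty\le\eps_Nt^{-1/4},\qquad
\text{where }\eps_N\to0 .
\]
We fix $N$ such that $\|g^N\|_V\le\eps$ and $\frac43L\eps_NT^{3/4}\le a'$.

\step{Second step} We estimate the temperature. The function $w-\sigma Mt$ solves
\eqref{weak} with $G=F_2(\ph)$, and its time derivative vanishes at $t=0$. Thus
Lemma~\ref{LEM:DEC} gives
\[
\sigma\theta(t)=M+\kappa e^{-\kappa t}g^N-\kappa E(\alpha t)g^N+\sigma R(t).
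\]
Now $|G|\le C$, while $\|\dt G\|_{L^3(Q)}\le C(1+M)$ by \eqref{est}. A sufficiently small
$\delta$ in \eqref{rem} therefore yields $|R|\le M/2+C$. With
$M':=M/(2\theta_c^2)-C$, we conclude that
\begin{equation}\label{blow}
\sigma b\ge M'-\eps_Nt^{-1/4}+\kappa\theta_c^{-2}e^{-\kappa t}g^N\quad\text{a.e. in }Q .
\end{equation}

\step{Third step} We bring $\ph$ close to $1$. The function
\[
\psi(t):=r_*+(1-a'-r_*)\min\{1,2t/\tau\}-\tfrac43L\eps_Nt^{3/4}
\]
belongs to $H^1(0,T)$ and takes values in $[r_*-a',1-a']$. If $M$ is large enough, then
\eqref{blow} implies
\[
\psi'+F_{1,\gamma}'(\psi)\le C-L\eps_Nt^{-1/4}\le c_0M'-L\eps_Nt^{-1/4}\le bF_2'(\psi).
\]
By Lemma~\ref{LEM:COMP}, $\ph\ge\psi$ in $\Qb$. Hence $\ph\ge1-2a'>1-a$ for $t\ge\tau/2$,
and in particular $P_-(t_1)=\emptyset$.

\step{Fourth step} Let $y$ satisfy \eqref{crit}. Since $m_+$ is decreasing, \eqref{blow}
shows that, a.e.\ for $t\in[t_1-\tau/2,t_1]$,
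\[
F_2'(1)\,b\ge|F_2'(1)|M'-C+m_+(t_1)(g-N)\ge|F_2'(1)|M'-C+\gamma\ln\frac1{|x-y|^2}\,.
\]
We finally take $M$ so large that also $|F_2'(1)|M'-C\ge1+\ln(2/a)$. Then \eqref{suff}
holds, and $\ph(y,t_1)=1$.
\end{proof}

The converse of Theorem~\ref{THM:UP}(ii) is now immediate.

\begin{theorem}\label{THM:SET}
Assume \ref{A1}, \ref{A2}, and \ref{A5}. For a compact set $K\subset\Ob$, the following
statements are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]
\item $K$ is log-thin.
\item $K\subset P(t)$ for some $w_0\in V$, $v_0\in H$, $u\in L^\infty(Q)$,
$\gamma\in(0,1]$, and $t\in(0,T]$.
\item There are a constant $v_0$ and some $w_0\in V$ with $\|w_0\|_V\le\eps$ such that
\[
P(t)=K\quad\text{for all }t\in[\tau,T],\ \gamma\in(0,1],\text{ and }
u\in\mathcal U_{\rm ad}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Theorem~\ref{THM:UP}(ii). Assume (i).
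If $K$ is empty, take $w_0=v_0=0$. Otherwise, let $g_K$ be a majorant of $K$ that is
locally bounded outside $K$, and apply Proposition~\ref{PROP} to $g:=2g_K/m_+(T)$. Every
$y\in K$ satisfies \eqref{crit}, so $K\subset P(t)$. The reverse inclusion follows from
Theorem~\ref{THM:UP}(i).
\end{proof}

Next, we show that one datum realizes the dimension bound at all times.

\begin{theorem}\label{THM:DIM}
Assume \ref{A1}, \ref{A2}, and \ref{A5}, and let $\lambda\in(0,\infty)$. There are a
constant $v_0$ and some $w_0\in V$, with $\|w_0\|_V\le\eps$ and $\lambda(w_0)=\lambda$,
such that the following holds for all $\gamma\in(0,1]$, $u\in\mathcal U_{\rm ad}$, and
$t\in[\tau,T]$. The set $P(t)$ is nonempty if and only if
\begin{equation}\label{life}
t\le t^*:=\frac\alpha\beta\,
\ln\frac{3\beta\,|F_2'(1)|}{2\alpha\,\theta_c^2\,\gamma\lambda}\,,
\end{equation}
and in that case
\begin{equation}\label{dimlaw}
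\dimH P(t)=\min\bigl\{1,\ 3-3e^{-\beta(t^*-t)/\alpha}\bigr\}=\min\{1,d_+(t)\}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $0\in\Omega$. Let $(\nu_j)_{j\ge1}$ enumerate the rationals in $(0,1)$.
Let $X_j'\subset[0,1]\times\{(0,0)\}$ be the symmetric Cantor set with contraction ratio
$2^{-1/\nu_j}$. It contains the origin, has Hausdorff dimension $\nu_j$, and can be covered
by $O(r^{-\nu_j})$ balls of radius $r$ as $r\searrow0$. Thus $\dist(\cdot,X_j')^{-q}$ is
locally integrable in $\R^3$ for $q<3-\nu_j$.

Choose $q_j\in[2,3-\nu_j)$ with $q_j\ge(1-1/j)(3-\nu_j)$. Then choose $\rho_j\in(0,1/2)$ so
small that $X_j:=\rho_jX_j'\subset\Omega$ and
\begin{equation}\label{small}
\int_{B_{2\rho_j}(0)}\dist(x,X_j)^{-q_j}\,dx
=\rho_j^{3-q_j}\int_{B_2(0)}\dist(x,X_j')^{-q_j}\,dx\le2^{-j}.
\end{equation}
We define
\[
g_0(x):=\frac3\lambda\ln^+\frac2{|x|},\qquad
g_j(x):=\frac{3-\nu_j}\lambda\ln^+\frac1{\dist(x,X_j)},\qquad g:=\sup_{j\ge0}g_j .
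\]
Outside $B_{2\rho_j}(0)$ we have $\dist(x,X_j)\ge|x|/2$, and so $g_j\le g_0$. Inside this
ball, $\dist(x,X_j)\le1$ and $g_j+|\nabla g_j|\le6/(\lambda\dist(x,X_j))$. Since $q_j\ge2$,
it follows from \eqref{small}, first for truncations of finite maxima and then in the
limit, that $g\in V$ and
\[
\|g\|_V^2\le\|g_0\|_V^2+36\lambda^{-2}\sum_{j\ge1}2^{-j}.
\]
Similarly, for $0<\lambda'<\lambda$,
\[
\int_\Omega e^{\lambda'g}\le\int_\Omega e^{\lambda'g_0}
+\sum_{j\ge1}\int_{B_{2\rho_j}(0)}\dist(x,X_j)^{-(3-\nu_j)\lambda'/\lambda}\,dx<\infty .
\]
Indeed, each term is finite, and $(3-\nu_j)\lambda'/\lambda\le q_j$ for large $j$. As
$e^{\lambda g_0}\notin L^1(\Omega)$, we have $\lambda(g)=\lambda$.

Let $w_0$ and $v_0$ be given by Proposition~\ref{PROP}. Then $\lambda(w_0)=\lambda$,
because $g-|w_0|$ is bounded. Moreover, $P(t)=P_+(t)$ and
$d_+(t)=3-3e^{-\kappa(t^*-t)}$. If $t>t^*$, then $P(t)=\emptyset$ by
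Theorem~\ref{THM:UP}(iii). If $t\le t^*$, then $3m_+(t)/\lambda\ge2\gamma$, so that $y=0$
satisfies \eqref{crit} with $t_1=t$. If $\nu_j\le d_+(t)$, then
$(3-\nu_j)m_+(t)/\lambda\ge2\gamma$, so that every $y\in X_j$ does. Hence $P(t)$ is
nonempty, and $\dimH P(t)\ge\min\{1,d_+(t)\}$ by the density of the $\nu_j$. The reverse
inequality is contained in Theorem~\ref{THM:UP}.
\end{proof}

\begin{remark}
(i) Under \ref{A5} and for fixed $\gamma$, Theorems~\ref{THM:UP} and~\ref{THM:DIM} give an
exact threshold. A value $\lambda(w_0)=\lambda>0$ excludes the phase $\ph=1$ for all such
$w_0$ and all $v_0\in H$ and $u\in L^\infty(Q)$ if and only if $2\gamma\lambda\ge3m_+(0)$.
In particular, no finite value suffices for the whole family $\gamma\in(0,1]$.

(ii) If $F_2\in C^3(\R)$, our examples meet every hypothesis of \cite[Thm.~2.4]{CGSS}
except $w_0\in L^\infty(\Omega)$. For $K\neq\emptyset$ in Theorem~\ref{THM:SET}, the
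coefficient $F_{1,\gamma}''(\ph)=2\gamma/(1-\ph^2)$ is unbounded for every admissible
control. This limits the method of \cite{CSS,CGSS}; we do not claim that their optimality
conditions become false.

(iii) By \eqref{dec}, $\sigma\theta$ is unbounded from above near the pure phase. For the
classical $F_2$ we have $\sigma=-1$, so $\theta$ takes negative values. The examples thus
concern the system \eqref{ss1}--\eqref{ss4} as it stands, which results from a
linearization about $\theta_c$ and does not enforce positivity of the temperature.
\end{remark}

\section{Loss of separation in the deep quench approximation}

We finally drop \ref{A5}, fix all of the data, and perturb only $w_0$. Let
$(\ph^0,w^0,\xi^0)$ be the solution for $\gamma=0$ and the unperturbed data, and let $b^0$
be the corresponding coefficient.

\begin{theorem}\label{THM:DQ}
Assume \ref{A1}--\ref{A4} and $d=3$. Let $K\subset\Ob$ be nonempty and log-thin, and let
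$J\subset(0,T]$ be a compact interval. Suppose that $\xi^0\ge\delta>0$ a.e.\ in a
neighborhood of $K\times J$ in $\Qb$. Then, for every $\eps>0$, there are
$\gamma_0\in(0,1]$ and $\widetilde w_0\in V$ with $\|\widetilde w_0-w_0\|_V\le\eps$ such
that the solutions with $\widetilde w_0$ in place of $w_0$ satisfy
\[
K\subset P_+(t)\quad\text{for all }t\in J\text{ and }\gamma\in(0,\gamma_0].
\]
If $w_0\in L^\infty(\Omega)$, then even $P(t)=K$. If $K$ is a single point and $\eps$ is
small, one may take $\gamma_0=c/\ln(1/\eps)$, with $c>0$ independent of $\eps$.
\end{theorem}

\begin{proof}
Choose $r\in(0,1]$ and $\tau\in(0,\min J)$ such that the compact set
\[
\mathcal N:=(\Ob\cap\overline{K_r})\times[\min J-\tau,\max J]
\]
lies in the relative interior of the given neighborhood. There $\ph^0=1$, and \eqref{ss1}
reduces to $F_2'(1)\,b^0=\xi^0\ge\delta$. In particular, $F_2'(1)\neq0$; let $\sigma$ be
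its sign. Let $g$ be a majorant of $K$ that is locally bounded outside $K$, and put
$g^N:=(g-N)^+$. Denote by $(\ph,w,\xi)$ the solution for the parameter $\gamma>0$ and the
datum $\widetilde w_0:=w_0-\sigma g^N$.

We claim that $\ph\to\ph^0$ in $C^0(\Qb)$ as $\gamma\searrow0$ and $N\to\infty$. The
argument is that of \cite[Thm.~3.1]{CGSS}. By \eqref{est}, every such sequence has a
subsequence along which $(\ph,w,\xi)$ converges weakly-star in
$\mathcal X\times\mathcal W\times L^3(Q)$ and $\ph$ converges uniformly. This allows us to
pass to the limit in the equations and, as $g^N\to0$ in $V$, in the initial conditions. By
convexity,
\[
\int_Q\xi\,(v-\ph)\le\int_QF_{1,\gamma}(v)\le2\gamma|Q|\ln2
\quad\text{for all measurable }v\text{ with }|v|\le1 .
\]
So the limit satisfies the inclusion in \eqref{ss1} for $\gamma=0$, and the claim follows
from uniqueness.

Now apply Lemma~\ref{LEM:DEC} to $w-w^0$, with zero heat source and
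$G=F_2(\ph)-F_2(\ph^0)$. Here $G\to0$ uniformly, and $\dt G$ is bounded in $L^3(Q)$. Hence
$R\to0$ uniformly by \eqref{rem}. Also $E(\alpha t)g^N\to0$ uniformly in $\mathcal N$.
Therefore,
\[
F_2'(1)(b-b^0)-m_+(t)\,g^N\to0\quad\text{in }L^\infty(\mathcal N).
\]
Let $a$ be given by Lemma~\ref{LEM:BAR} for $r$, $\tau$, and $\delta/3$. We have shown that
there are $N_0\ge1$ and a positive $\gamma_1\le\min\{1,m_+(T)/2\}$ such that, for
$N\ge N_0$ and $\gamma\le\gamma_1$, we have $\ph>1-a$ in $\mathcal N$ and, for every
$y\in K$,
\[
F_2'(1)\,b\ge\frac{2\delta}3+2\gamma g^N
\ge\frac{2\delta}3-2\gamma N+\gamma\ln\frac1{|x-y|^2}\quad\text{a.e. in }\mathcal N .
\]
If also $\gamma(2N+\ln(2/a))\le\delta/3$, then Lemma~\ref{LEM:BAR} gives $\ph=1$ on
$K\times J$. Both restrictions on $\gamma$ hold for $\gamma\le c_1/N$, with some $c_1>0$
independent of $N$. It remains to fix $N\ge N_0$ such that $\|g^N\|_V\le\eps$.

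If $w_0$ is bounded, then $P(t)\subset K$ by Theorem~\ref{THM:UP}(i). If $K=\{y\}$, we take
$g=\ln^+(1/|x-y|)$. Then $\|g^N\|_V\le Ce^{-N/2}$, and $N=3\ln(1/\eps)$ is admissible for
small $\eps$.
\end{proof}

\begin{remark}
By symmetry, the analogous result holds where $\xi^0\le-\delta$. The hypothesis is met by
the simplest solutions. Let $F_2(r)=k(1-r^2)$, $u=0$, and $w_0=0$, and let
$\ph_0\in(0,1)$ and $v_0>0$ be constants with $v_0+k(1-\ph_0^2)<2\theta_c$. Then the double
obstacle solution is spatially constant, and its temperature
$v_0+k((\ph^0)^2-\ph_0^2)$ stays uniformly below $2\theta_c$. Hence $\ph^0$ reaches $1$ at
a finite time $t_0$, after which $\xi^0$ is a positive constant. If $T>t_0$, then
Theorem~\ref{THM:DQ} applies to every nonempty log-thin set $K\subset\Ob$ and every compact
interval $J\subset(t_0,T]$.
\end{remark}

\end{document}
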